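# A SHORT PROOF OF WEAK CONVERGENCE FOR DENSITY ESTIMATORS AT A POINT

Claude

*Autonomous unpublished manuscript*

We study the estimator of a multivariate density at a point that counts the observations in a small ball. For independent observations from a density with a second order expansion at the point, Krieger and Pickands showed that the normalized error converges weakly as a process indexed by the scaled volume of the ball, on compact subintervals of $(0,\infty)$. We give a short proof under the same assumptions. The counts are read off a single Brownian path, so that the error is exactly a time change of that path plus a drift, up to scaling. The only limit theorem used is the law of large numbers. The asymptotic equivalence of the two-stage and optimal estimators follows when the density and its Laplacian are nonzero at the point.

*AMS subject classifications.* 60F17, 62G07, 62G20.
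*Key words and phrases.* Density estimation, weak convergence, Brownian motion, drawdown, two-stage estimator.

**1. Introduction.** Suppose that a density on $\mathbb R^k$ is to be estimated at the origin from $n$ independent observations. The best window width depends on the unknown density, and it is natural to estimate it from the same data. Woodroofe (1970) studied such two-stage rules. Krieger and Pickands (1981, Theorem 3.4) proved that the normalized error converges weakly as a process in the window size, and concluded that any consistent first stage will do. Abramson (1982) obtained a conclusion of this kind by a tightness argument.

Several proofs of the weak convergence are available. The original one makes the sample size Poisson, applies the invariance principle for random walks, bounds the largest Poisson increment, and returns to a fixed sample size. The usual textbook method combines the Lindeberg theorem with a proof of tightness, by a moment criterion or a martingale maximal inequality; see Billingsley (1968) and Shorack and Wellner (1986). One can also specialize the Gaussian approximations of Komlós, Major and Tusnády (1975) or Einmahl and Mason (1997). Marckert (2008) gave an elementary treatment of the empirical process, taking the invariance principle for random walks as known.

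Each of these routes rests on a functional limit theorem, or on a central limit theorem together with a bound on oscillations. The proof below needs neither, and it does not invoke Skorokhod's embedding theorem. It uses one explicit stopping time, the intermediate value theorem and the law of large numbers.

The ingredients have a history. The closest argument is Breiman's (1968, Chapter 13) treatment of the Kolmogorov–Smirnov statistic, which writes uniform order statistics as ratios of exponential sums and applies Skorokhod's theorem to the sums. We borrow its first step. Our stopping time is, up to sign, the drawdown time of Taylor (1975) and Lehoczky (1977). It is the Azéma–Yor (1979) embedding of the centered exponential law, and the lack of memory argument that identifies this law is also known; see Meilijson (2003) on drawdowns. Khoshnevisan (1993) embedded compensated compound Poisson processes in Brownian motion and deduced invariance principles, so we claim no priority for the existence of the time change in Lemma 3.1. Our contribution is the short combination. With this stopping time the Brownian path passes through every value of the centered count, so no interpolation or inversion error has to be estimated.

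Section 2 describes the results. The proof consists of Lemmas 3.1 and 3.2 and Theorem 3.3, with a routine integral in the Appendix. The rest of Section 3 draws the consequences, and Section 4 treats other windows.

**2. Discussion of the results.** Let $\mathbf X_1,\mathbf X_2,\dots$ be independent with common density $f(\mathbf x)$ on $\mathbb R^k$, and write $f=f(\mathbf 0)$. Our standing assumption, as in Krieger and Pickands (1981), is

$$f(\mathbf x)=f+\mathbf f'^{\top}\mathbf x+\tfrac12\mathbf x^\top\mathbf f''\mathbf x+o(|\mathbf x|^2)\qquad\text{as }\mathbf x\to\mathbf 0. \tag{2.1}$$

Let $C_k$ be the volume of the unit ball and put

$$V_i=C_k|\mathbf X_i|^k,\qquad H(v)=P(V_1\le v),\qquad M_n(v)=\#\{i\le n:V_i\le v\}.$$

Thus $M_n(v)$ counts the observations in the ball of volume $v$ about $\mathbf 0$. Integration of (2.1), carried out in the Appendix, gives

$$H(v)=fv+\gamma v^{1+2/k}+o(v^{1+2/k}),\qquad \gamma=\frac{\sum_{i}f''_{ii}}{2(k+2)C_k^{2/k}}, \tag{2.2}$$

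as $v\to0$. Set

$$a=n^{-k/(k+4)},\qquad m=na=n^{4/(k+4)},$$

so that $a^{2/k}=m^{-1/2}$. The estimator based on the ball of volume $at$ is $\hat f_n(t)=M_n(at)/(mt)$. The theorem of Krieger and Pickands, their equation (3.4), is that

$$Y_n(t)\equiv m^{1/2}\{\hat f_n(t)-f\}\ \Rightarrow\ Y(t)\equiv f^{1/2}W(t)/t+\gamma t^{2/k} \tag{2.3}$$

on $[\alpha,\beta]$ whenever $0<\alpha<\beta<\infty$. Here $W$ is standard Brownian motion. The arrow means that $\phi(Y_n)\to\phi(Y)$ in law for every functional $\phi$ continuous in the supremum norm $\|\cdot\|$, with $\phi(Y_n)$ understood to be measurable.

We shall multiply through by $t$ and include the endpoint $0$. Define

$$Z_n(t)=m^{-1/2}\{M_n(at)-mft\},\qquad Z(t)=f^{1/2}W(t)+\gamma t^{1+2/k}, \tag{2.4}$$

so that $Y_n(t)=Z_n(t)/t$ and $Y(t)=Z(t)/t$.

If $f>0$ and $\gamma\ne0$, then $EY^2(t)=f/t+\gamma^2t^{4/k}$ is smallest at

$$t^*=\{kf/(4\gamma^2)\}^{k/(k+4)}. \tag{2.5}$$

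The statistical consequence of (2.3) is that replacing $t^*$ by a consistent estimate changes $\hat f_n(t^*)$ by only $o_p(m^{-1/2})$.

The idea of the proof is as follows. A centered Poisson process falls by an exponential amount, rises by one, and starts afresh. A Brownian path, stopped when it first stands one unit above its minimum, has also fallen by an exponential amount and risen by one, and on average it takes one unit of time to do so. The two processes can therefore be made to differ only in their clocks, and the clocks agree in the long run.

Besides scaling and continuity of paths, we use two facts about a standard Brownian motion $B$ and a finite stopping time $T$; see Mörters and Peres (2010, Chapter 2).

* *Strong Markov property.* $B(T+\cdot)-B(T)$ is a standard Brownian motion independent of the past up to $T$.
* *Wald's identities.* If $ET<\infty$, then $EB(T)=0$ and $EB(T)^2=ET$.

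**3. Main results.** We begin by reading a Poisson process off the path of $B$.

LEMMA 3.1. *There are independent standard exponential variables $\xi_1,\xi_2,\dots$ and random times $\tau(x)\ge0$, all functions of $B$, with the following property. If $S_j=\xi_1+\dots+\xi_j$ and $N(x)=\#\{j\ge1:S_j\le x\}$, then almost surely*

$$N(x)-x=B(\tau(x))\qquad\text{for all }x\ge0 \tag{3.1}$$

*and*

$$\sup_{x\le y}|\tau(x)-x|=o(y)\qquad\text{as }y\to\infty. \tag{3.2}$$

PROOF. Let

$$T=\inf\{s:B(s)-\min_{r\le s}B(r)=1\},\qquad \xi=-\min_{r\le T}B(r),$$

so that $B(T)=1-\xi$. The time $T$ is at most the first integer $j$ with $B(j)-B(j-1)\ge1$, which is a geometric variable. Hence $ET<\infty$, and Wald's first identity gives $E\xi=1$.

The event $\{\xi\ge x\}$ says that $B$ reaches $-x$ by time $T$. On first reaching $-x$ the path is at its minimum, so the stopping rule starts afresh there. By the strong Markov property,

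$$P(\xi\ge x+y)=P(\xi\ge x)\,P(\xi\ge y),\qquad x,y\ge0.$$

Thus $\xi$ is standard exponential, and Wald's second identity gives $ET=E(1-\xi)^2=1$.

Repeat the construction on $B(T+\cdot)-B(T)$, and so on. This yields times $0=T_0<T_1<\cdots$ and independent copies $(T_j-T_{j-1},\xi_j)$ of $(T,\xi)$. Put $S_0=0$. During $[T_j,T_{j+1}]$ the path starts at $j-S_j$ and descends as far as $j-S_{j+1}$. If $S_j\le x<S_{j+1}$, it therefore takes the intermediate value $j-x=N(x)-x$. Let $\tau(x)$ be the first time in $[T_j,T_{j+1}]$ at which it does. This proves (3.1).

For the same $x$, if $j\ge1$,

$$T_j/S_{j+1}\le\tau(x)/x\le T_{j+1}/S_j.$$

Both bounds tend to $1$ almost surely by the strong law, so $\tau(x)/x\to1$ as $x\to\infty$. Since $\tau$ is bounded on bounded intervals, (3.2) follows. ∎

The next lemma is the classical representation of order statistics.

LEMMA 3.2. *For each $n$, the ordered values of $V_1,\dots,V_n$ can be realized so that*

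$$M_n(v)=N(S_{n+1}H(v))\qquad\text{whenever }H(v)<1. \tag{3.3}$$

PROOF. The vector $(S_1,\dots,S_{n+1})$ has density $e^{-s_{n+1}}$ on $0<s_1<\dots<s_{n+1}$, which is constant in the first $n$ coordinates. So the ratios $S_j/S_{n+1}$, $j\le n$, are distributed as $n$ ordered uniform variables. Take $V_{(j)}=\inf\{v:H(v)\ge S_j/S_{n+1}\}$. Then $V_{(j)}\le v$ if and only if $S_j\le S_{n+1}H(v)$. When $H(v)<1$, no $j>n$ satisfies the latter inequality. ∎

THEOREM 3.3. *Under (2.1), $Z_n\Rightarrow Z$ on $[0,\beta]$ for every $0<\beta<\infty$. Consequently (2.3) holds.*

PROOF. Since $Z_n$ depends only on the ordered $V_i$, we may use the realization (3.3). Take $n$ so large that $H(a\beta)<1$. All remainders below are uniform in $t\in[0,\beta]$.

Put $x_n(t)=S_{n+1}H(at)$. The mean and variance of $S_{n+1}$ are $n+1$, and $m/n\to0$, so $S_{n+1}/n=1+o_p(m^{-1/2})$. With (2.2) this gives

$$x_n(t)=mft+m^{1/2}\gamma t^{1+2/k}+o_p(m^{1/2}). \tag{3.4}$$

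Let $W_n(s)=m^{-1/2}B(ms)$, a standard Brownian motion, and let $\theta_n(t)=\tau(x_n(t))/m$. By (3.1) and (3.3) we have the exact identity

$$Z_n(t)=W_n(\theta_n(t))+m^{-1/2}\{x_n(t)-mft\}. \tag{3.5}$$

By (3.2) and (3.4), $\theta_n(t)=ft+o_p(1)$. The paths of $W_n$ are uniformly continuous on $[0,f\beta+1]$, and the law of their modulus of continuity does not depend on $n$. Hence $W_n(\theta_n(t))=W_n(ft)+o_p(1)$. Substituting this and (3.4) into (3.5), we obtain

$$\|Z_n-Z_n^*\|\to0\ \text{ in probability},\qquad Z_n^*(t)\equiv W_n(ft)+\gamma t^{1+2/k}. \tag{3.6}$$

Every $Z_n^*$ has the law of $Z$, so $Z_n\Rightarrow Z$. Division by $t\ge\alpha$ gives (2.3). ∎

REMARK. The passage from (3.6) to weak convergence is Slutsky's argument, and it covers every continuous $\phi$. Given $\varepsilon>0$, let $G_\delta$ be the set of paths $z$ such that $|\phi(z')-\phi(z)|>\varepsilon$ for some $z'$ with $\|z'-z\|<\delta$. These sets are open and decrease to the empty set as $\delta\downarrow0$, and

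$$P\{|\phi(Z_n)-\phi(Z_n^*)|>\varepsilon\}\le P(\|Z_n-Z_n^*\|\ge\delta)+P(Z\in G_\delta).$$

We turn to the consequences. Part (i) below, with $t_0=t^*$, is equation (2.17) of Krieger and Pickands. Part (ii) is the remaining assertion of their Theorem 3.4, which served there as a step toward (2.3). It is printed with the exponent $-2/(k+4)$; we prove the stronger form with the positive exponent.

COROLLARY 3.4. *Assume (2.1).*

(i) *If positive statistics $\tilde t_n$ converge in probability to $t_0\in(0,\infty)$, then*

$$n^{2/(k+4)}\{\hat f_n(\tilde t_n)-\hat f_n(t_0)\}\to0\quad\text{in probability.}$$

(ii) *Let $\nu$ be Poisson with mean $\lambda$ and independent of the observations. Put $\hat f^{P}_\lambda(t)=M_\nu(v)/(\lambda v)$, where $v=t\lambda^{-k/(k+4)}$. Then, for $0<\alpha<\beta<\infty$ and as $\lambda\to\infty$,*

$$\nu^{2/(k+4)}\sup_{\alpha\le t\le\beta}|\hat f^{P}_\lambda(t)-\hat f_\nu(t)|\to0\quad\text{in probability.}$$

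PROOF. Fix a compact interval in $(0,\infty)$, and let $w(y,\delta)=\sup_{|s-t|\le\delta}|y(s)-y(t)|$ on that interval. By (3.6) and the continuity of $Y$,

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\{w(Y_n,\delta)>\varepsilon\}=0\qquad\text{for every }\varepsilon>0. \tag{3.7}$$

This concerns only the law of $Y_n$, so it holds for the original sample.

For (i), choose the interval with $t_0$ in its interior. For small $\delta$,

$$P\{|Y_n(\tilde t_n)-Y_n(t_0)|>\varepsilon\}\le P(|\tilde t_n-t_0|>\delta)+P\{w(Y_n,\delta)>\varepsilon\},$$

and (3.7) applies.

For (ii), we may ignore the event $\nu=0$, whose probability tends to zero. Put $r=\nu/\lambda=1+O_p(\lambda^{-1/2})$ and $s=tr^{k/(k+4)}$. Then $\hat f^P_\lambda(t)=r\hat f_\nu(s)$, so

$$\nu^{2/(k+4)}\{\hat f^P_\lambda(t)-\hat f_\nu(t)\}=\{Y_\nu(s)-Y_\nu(t)\}+(r-1)\{Y_\nu(s)+\nu^{2/(k+4)}f\}.$$

Work on $[\alpha/2,2\beta]$. By conditioning on $\nu$, both (3.7) and the bound $\|Y_n\|=O_p(1)$ carry over to $Y_\nu$. The first term on the right therefore tends to zero uniformly in probability. So does the second, because $2/(k+4)<1/2$. ∎

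REMARK. One may instead compare $\hat f^P_n$ with the fixed sample estimator $\hat f_n$. With $\lambda=n$,

$$E\sup_{t\le\beta}|M_\nu(at)-M_n(at)|=H(a\beta)\,E|\nu-n|\le n^{1/2}H(a\beta)=o(m^{1/2}),$$

so this difference of estimators is also $o_p(m^{-1/2})$ uniformly on $[\alpha,\beta]$.

It remains to supply a first stage.

LEMMA 3.5. *Assume (2.1). Let $b=b_n\to0$ be positive with $nb^{1+4/k}\to\infty$, and put $c=2^{k/2}$. Then*

$$\tilde f=\frac{M_n(b)}{nb}\qquad\text{and}\qquad\tilde\gamma=b^{-2/k}\Big\{\frac{M_n(cb)}{ncb}-\frac{M_n(b)}{nb}\Big\}$$

*are consistent for $f$ and $\gamma$. If $f>0$ and $\gamma\ne0$, substituting them in (2.5) gives a consistent estimator of $t^*$ (taken to be $1$ when $\tilde f\tilde\gamma=0$).*

PROOF. The count $M_n(v)$ is binomial. By (2.2), $M_n(v)/(nv)$ has mean $f+\gamma v^{2/k}+o(v^{2/k})$ and variance $O(1/(nv))$. Hence $E\tilde f\to f$ and $E\tilde\gamma\to(c^{2/k}-1)\gamma=\gamma$, while both variances are $O(1/(nb^{1+4/k}))$. The last assertion follows by continuity. ∎

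REMARK. We use balls because the slab counts in Lemma 3.5 of Krieger and Pickands estimate second derivatives of the marginal densities. For $k\ge2$ these need not equal $f''_{ii}$. For the standard normal law the two values are $-(2\pi)^{-1/2}$ and $-(2\pi)^{-k/2}$.

**4. A wider class of estimators.** Because Theorem 3.3 includes $t=0$, it passes directly to bounded nonincreasing windows of bounded support. Let $h(x)=\mu[x,\infty)$, where $\mu$ is a finite measure on a bounded interval $(0,L]$ and $\int_0^\infty h(x)\,dx=\int s\,\mu(ds)=1$. Define

$$\hat f_n^{(h)}(t)=\frac1{mt}\sum_{i=1}^n h\Big(\frac{V_i}{at}\Big).$$

LEMMA 4.1. *Under (2.1), for such $h$ and for $0<\alpha<\beta<\infty$,*

$$m^{1/2}\{\hat f^{(h)}_n(t)-f\}\ \Rightarrow\ t^{-1}\int Z(ts)\,\mu(ds) \tag{4.1}$$

*on $[\alpha,\beta]$, and Corollary 3.4(i) holds for $\hat f_n^{(h)}$.*

PROOF. Since $\sum_ih(V_i/(at))=\int M_n(ats)\,\mu(ds)$, the left side of (4.1) equals $t^{-1}\int Z_n(ts)\,\mu(ds)$. Replacing $Z_n$ by $Z_n^*$ changes it by at most $\alpha^{-1}\mu(0,L]\,\|Z_n-Z_n^*\|$, with the norm taken on $[0,L\beta]$. This is $o_p(1)$ by (3.6). The resulting process has continuous paths and the law of the right side of (4.1). Both (4.1) and the analogue of (3.7) follow, and the latter gives the last assertion. ∎

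REMARK. The window that Krieger and Pickands find to be optimal, $h(x)=(1+k/2)(1-x^{2/k})$ on $[0,1]$, is included. It corresponds to $\mu(ds)=(1+2/k)s^{2/k-1}\,ds$ on $(0,1]$.

## APPENDIX

LEMMA A.1. *Assumption (2.1) implies (2.2).*

PROOF. Integrate (2.1) over the ball of volume $v$ about $\mathbf 0$. By symmetry the terms $x_i$, and $x_ix_j$ with $i\ne j$, contribute nothing, while

$$\int x_i^2\,d\mathbf x=\frac1k\int|\mathbf x|^2\,d\mathbf x=\frac1k\int_0^v(u/C_k)^{2/k}\,du=\frac{v^{1+2/k}}{(k+2)C_k^{2/k}}.$$

The same formula shows that the remainder integrates to $o(v^{1+2/k})$. ∎
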